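\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage[top=1in, bottom=1in, left=0.75in, right=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of the Mean-Square Convergence Rate of the Power-of-Two-Choices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers the supermarket model with $M$ exponential servers, infinite buffers and a fixed load $\lambda<1$, operated under the power-of-two-choices. Ying proved that the stationary mean-square distance to the mean-field limit is $O\left((\log M)^3(\log\log M)^2/M\right)$. We give a short, elementary proof of the stronger bound $O\left((\log M)/M\right)$, with an explicit constant. The proof inserts one explicit function of one variable into the stationary balance equations and sums by parts. One further lemma gives the exact order $\Theta(1/M)$.
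\end{abstract}

\section{Introduction}

Under the power-of-two-choices, a job arriving at a system of $M$ servers inspects two of them at random and joins the shorter queue. Mitzenmacher \cite{Mit} and Vvedenskaya, Dobrushin and Karpelevich \cite{VDK} showed that, at a fixed load $\lambda<1$, the stationary fraction $s_k$ of servers holding at least $k$ jobs tends to $s_k^*=\lambda^{2^k-1}$ as $M\to\infty$. Ying \cite[Theorem 1]{Ying} quantified this limit by proving
\begin{equation}
E_M\left[\sum_{k=1}^\infty (s_k-s_k^*)^2\right]
=O\left(\frac{(\log M)^3(\log\log M)^2}{M}\right),\label{eq:ying}
\end{equation}
where $E_M$ is the stationary expectation.

The existing proofs of such bounds that we know of first show that the system forgets its initial state quickly. The proof in \cite{Ying} follows the Stein's method framework of \cite{YingFinite}. It truncates the mean-field model to $\Theta(\log M)$ dimensions, establishes exponential stability in a weighted norm, and estimates first- and second-order perturbations of the trajectories to control the solution of a Poisson equation. With a related generator comparison, Gast \cite{Gast} obtained errors of order $1/M$ for expected values, including for the two-choice model, and Gast and Van Houdt \cite{GVH} identified the coefficient of $1/M$. Stein's method has since been carried to heavy traffic \cite{YingHeavy,HLY} and to heterogeneous finite-state agents \cite{YingHet}. An earlier route is due to Luczak and McDiarmid \cite{LM06,LM07}, who derive concentration of measure from rapid mixing, proved by coupling. Their estimates \cite[Lemma 2.6 and (7)]{LM07} bound each term in (\ref{eq:ying}) by $O((\log M)^2/M)$, which also yields (\ref{eq:ying}) when combined with a geometric tail bound.

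This paper proves (\ref{eq:ying}) from the stationary balance equations alone. It uses no mean-field trajectory, stability estimate, Poisson equation, truncation or coupling. The limit satisfies $s^*_{k+1}=\lambda (s_k^*)^2$, so it suffices to show that the residuals $J_k=\lambda s_k^2-s_{k+1}$ are small. We test the balance equations against
$$h(u)=-\log\log\frac{1}{\lambda u},\qquad\hbox{which satisfies}\qquad h(\lambda u^2)=h(u)-\log 2.$$
After summation by parts, one side of the resulting identity dominates $\lambda\sum_k J_k^2$, and the other is at most a constant times $\frac1M\sum_{i=1}^M\frac1i$. This gives the rate $O((\log M)/M)$ for every fixed $\lambda\in(0,1)$ (Theorem \ref{thm:main}). An additional lemma, not needed for (\ref{eq:ying}), removes the logarithm (Theorem \ref{thm:sharp}).

The contribution is the proof; in view of \cite{Gast}, we do not claim the order $1/M$ as new. Several ingredients are also known. Setting the stationary drift of a test function to zero is the drift method (see, e.g., \cite{ES}). The identity $E_M[J_k]=0$ is standard, and \cite{LM06} propagates errors in the means through the same quadratic recursion that we use in Lemma \ref{lem:residual}. Multiplying a flux by a difference of values of an increasing function is the usual mechanism of entropy dissipation, as for the Becker--D\"oring equations \cite{BCP}. The relation satisfied by $h$ is Abel's functional equation, and the iterated logarithm is its classical solution for a power map \cite{Kuc}. To our knowledge, this solution has not been used before as a test function for the supermarket model.

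\section{The supermarket model and its mean-field limit}

There are $M$ servers, each with its own unlimited queue. Jobs arrive as a Poisson process of rate $\lambda M$, where $0<\lambda<1$, and service times are independent exponentials of mean one. Each job samples two servers independently and uniformly, and joins one with the smaller queue. Let $s_k$ be the fraction of servers with at least $k$ jobs. Thus $1=s_0\geq s_1\geq\cdots$, only finitely many $s_k$ are nonzero, and each lies in
$${\cal U}=\left\{0,\tfrac1M,\tfrac2M,\ldots,1\right\}.$$
As in \cite{Ying}, the vector ${\bf s}$ is a continuous-time Markov chain whose transitions change one coordinate $k\geq1$ at a time:
\begin{equation}
\begin{array}{ll}
s_k\to s_k+\frac1M&\hbox{at rate }\ \lambda M(s_{k-1}^2-s_k^2),\\[4pt]
s_k\to s_k-\frac1M&\hbox{at rate }\ M(s_k-s_{k+1}).
\end{array}\label{eq:rates}
\end{equation}
For every $M$ and every $\lambda\in(0,1)$, the chain has a unique stationary distribution \cite{VDK}. This fact, which is needed to state (\ref{eq:ying}), is the only result about the model that we quote. The total jump rate is at most $2M$, so the generator $G_M$ satisfies
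\begin{equation}
E_M[G_M g({\bf s})]=0\quad\hbox{for every bounded function } g.\label{eq:bar}
\end{equation}

The mean-field limit $s_k^*=\lambda^{2^k-1}$ is the solution of $s_0^*=1$, $s_{k+1}^*=\lambda(s_k^*)^2$. For $k\geq0$, define the \emph{error} and the \emph{residual} by
$$x_k=s_k-s_k^*,\qquad J_k=\lambda s_k^2-s_{k+1}.$$
Note that $|J_k|\leq s_k$, and that by (\ref{eq:rates}) the drift of $s_k$ is $J_{k-1}-J_k$. All logarithms are natural.

\section{A balance identity for the rate of convergence}
\label{sec:rate}

We start with the balance equation of a single coordinate. For a real function $h$ on ${\cal U}$, write $\Delta h(u)=h(u)-h(u-\frac1M)$ for $u>0$, and $\Delta h(0)=0$.

\begin{lemma}\label{lem:balance}
For every $h:{\cal U}\to\mathbb R$ and $k\geq1$,
\begin{equation}
E_M\left[(J_k-J_{k-1})h(s_k)\right]=E_M\left[(s_k-s_{k+1})\Delta h(s_k)\right].\label{eq:balance}
\end{equation}
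Moreover, $E_M[J_k]=0$ and $E_M[s_k]\leq\lambda^k$ for every $k\geq0$.
\end{lemma}
\begin{proof}
Let $g({\bf s})=\frac1M\sum_{u\in{\cal U},\,u<s_k}h(u)$. An upward jump of $s_k$ adds $h(s_k)/M$ to $g$, and a downward jump subtracts $(h(s_k)-\Delta h(s_k))/M$. Hence
$$G_Mg({\bf s})=(J_{k-1}-J_k)h(s_k)+(s_k-s_{k+1})\Delta h(s_k),$$
and (\ref{eq:balance}) follows from (\ref{eq:bar}).

The choice $h\equiv1$ shows that $E_M[J_k]$ does not depend on $k$. It tends to zero as $k\to\infty$ by bounded convergence, so it equals zero. Therefore $E_M[s_{k+1}]=\lambda E_M[s_k^2]\leq\lambda E_M[s_k]$.
\end{proof}

The next lemma reduces the problem to bounding the residuals.

\begin{lemma}\label{lem:residual}
In every state,
$$\sum_{k=1}^\infty x_k^2\leq\frac{1}{(1-\lambda)^4}\sum_{k=0}^\infty J_k^2.$$
\end{lemma}
\begin{proof}
We have $x_0=0$ and $x_{k+1}=\lambda(s_k+s_k^*)x_k-J_k$, so
$$|x_{k+1}|\leq\lambda(1+s_k^*)|x_k|+|J_k|.$$
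Also $\prod_{i\geq1}(1+s_i^*)\leq\prod_{i\geq1}(1+\lambda^{2^{i-1}})=\frac1{1-\lambda}$. Iterating and then applying the Cauchy--Schwarz inequality, we get
$$x_{k+1}^2\leq\left(\frac1{1-\lambda}\sum_{j=0}^k\lambda^{k-j}|J_j|\right)^2
\leq\frac1{(1-\lambda)^3}\sum_{j=0}^k\lambda^{k-j}J_j^2.$$
Summing over $k\geq0$ proves the lemma.
\end{proof}

We now fix the test function. Put
\begin{equation}
L(u)=\log\frac1{\lambda u}\quad\hbox{and}\quad h(u)=-\log L(u)\quad\hbox{for }0<u\leq1,
\qquad h(0)=h\left(\tfrac1M\right)-2.\label{eq:h}
\end{equation}
This is well defined because $L(u)\geq\log\frac1\lambda\geq1-\lambda$. Since $L(\lambda u^2)=2L(u)$,
\begin{equation}
h(\lambda u^2)=h(u)-\log2\quad\hbox{for }0<u\leq1.\label{eq:abel}
\end{equation}
Define
$$D_k=J_k\big(h(s_k)-\log2-h(s_{k+1})\big),\qquad D=\sum_{k=0}^\infty D_k,\qquad
R=\sum_{k=1}^\infty(s_k-s_{k+1})\Delta h(s_k).$$
Subtracting $\log2$ does not change the mean of $D_k$, because $E_M[J_k]=0$. By (\ref{eq:abel}), it makes the second factor of $D_k$ compare $\lambda s_k^2$ with $s_{k+1}$, just as the first factor does.

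\begin{lemma}\label{lem:main}
For every $M\geq1$ and $0<\lambda<1$,
$$\lambda E_M\left[\sum_{k=0}^\infty J_k^2\right]\leq E_M[D]=E_M[R]\leq\frac{2(1+\log M)}{(1-\lambda)M}.$$
\end{lemma}
\begin{proof}
In each state the sums have finitely many nonzero terms, and summation by parts gives
$$D=\sum_{k=1}^\infty(J_k-J_{k-1})h(s_k)+h(1)J_0-(\log2)\sum_{k=0}^\infty J_k.$$
Expectations may be taken term by term, here and in $R$, since $h$ is bounded on the finite set ${\cal U}$, $|J_k|\leq s_k$, and $\sum_kE_M[s_k]<\infty$. Lemma \ref{lem:balance} then gives $E_M[D]=E_M[R]$. The two inequalities hold state by state, as we check in Lemmas \ref{lem:D} and \ref{lem:R} of Section \ref{sec:h}.
\end{proof}

Lemmas \ref{lem:residual} and \ref{lem:main} combine into the main result.

\begin{theorem}\label{thm:main}
For the chain (\ref{eq:rates}) with any $M\geq1$ and $0<\lambda<1$,
$$E_M\left[\sum_{k=1}^\infty(s_k-s_k^*)^2\right]\leq\frac{2(1+\log M)}{\lambda(1-\lambda)^5M}.$$
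In particular, (\ref{eq:ying}) holds for every fixed $\lambda\in(0,1)$.
\end{theorem}
\begin{proof}
Take expectations in Lemma \ref{lem:residual} and apply Lemma \ref{lem:main}.
\end{proof}

\section{Properties of the test function (\ref{eq:h})}
\label{sec:h}

The lemmas of this section are deterministic. The first two supply the inequalities in Lemma \ref{lem:main}.

\begin{lemma}\label{lem:D}
In every state, $D_k\geq\lambda J_k^2$ for all $k\geq0$.
\end{lemma}
\begin{proof}
On $(0,1]$ we have $h'(u)=\frac1{uL(u)}\geq\lambda$, because $L(u)\leq\frac1{\lambda u}$. If $s_{k+1}>0$, then (\ref{eq:abel}) and the mean value theorem give
\begin{equation}
D_k=\left(\lambda s_k^2-s_{k+1}\right)\left(h(\lambda s_k^2)-h(s_{k+1})\right)\geq\lambda J_k^2.\label{eq:D}
\end{equation}
If $s_k>0=s_{k+1}$, then $0\leq J_k\leq1$ and $h(s_k)-h(0)\geq2$, so $D_k\geq(2-\log2)J_k\geq\lambda J_k^2$. If $s_k=0$, then $D_k=J_k=0$.
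\end{proof}

\begin{lemma}\label{lem:R}
In every state, $R\leq\dfrac{2(1+\log M)}{(1-\lambda)M}$.
\end{lemma}
\begin{proof}
For $2\leq i\leq M$, two uses of $\log(1+y)\leq y$ give
\begin{equation}
\Delta h\left(\frac iM\right)=\log\left(1+\frac{\log\frac i{i-1}}{L(i/M)}\right)
\leq\frac1{(i-1)L(i/M)}\leq\frac2{i\,L(i/M)}.\label{eq:increment}
\end{equation}
Since $L\geq1-\lambda$ and $\Delta h(1/M)=2$, we have $\Delta h(i/M)\leq\frac2{(1-\lambda)i}$ for all $1\leq i\leq M$. The integers $n_k=Ms_k$ are nonincreasing and at most $M$, so
$$\frac{(1-\lambda)M}{2}\,R\leq\sum_{k\geq1:\,n_k>0}\frac{n_k-n_{k+1}}{n_k}
\leq\sum_{k\geq1}\ \sum_{n_{k+1}<i\leq n_k}\frac1i\leq\sum_{i=1}^M\frac1i\leq1+\log M,$$
which is the claim.
\end{proof}

The proof of Theorem \ref{thm:main}, and hence of (\ref{eq:ying}), is now complete. To remove the remaining logarithm, we absorb part of $R$ into $D$.

\begin{lemma}\label{lem:absorb}
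For each $\lambda\in(0,1)$ there is $M_0(\lambda)$ such that, for $M\geq M_0(\lambda)$ and in every state,
$$R\leq\frac6{(1-\lambda)M}+\frac D2.$$
\end{lemma}
\begin{proof}
Let $c=(1-\lambda^{1/3})\log\frac43$. The function $uL(u)$ is concave, so on $[\frac1M,1]$ we have
$$MuL(u)\geq\min\left\{\log\tfrac M\lambda,\ M\log\tfrac1\lambda\right\}.$$
Choose $M_0(\lambda)$ so that this minimum is at least $4/c$ for $M\geq M_0(\lambda)$.

At most one term of $R$ with $s_k=1/M$ is nonzero, and it equals $2/M$. By (\ref{eq:increment}), each term with $s_k\geq2/M$ is at most $\frac2{ML(s_k)}$. We split the latter terms into two classes.

First consider the indices with $L(s_k)\geq\frac32L(s_{k-1})$. Since $L(s_k)$ is nondecreasing in $k$, the $j$th such index has $L(s_k)\geq(\frac32)^j(1-\lambda)$. These terms therefore total at most $\frac4{(1-\lambda)M}$.

Next suppose $L(s_k)<\frac32L(s_{k-1})$, and put $a=\lambda s_{k-1}^2$. Then $L(a)=2L(s_{k-1})>\frac43L(s_k)$, so
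$$h(s_k)-h(a)>\log\tfrac43\qquad\hbox{and}\qquad
\frac a{s_k}=e^{L(s_k)-L(a)}<e^{-L(s_k)/3}\leq\lambda^{1/3}.$$
The equality in (\ref{eq:D}) now gives $D_{k-1}\geq cs_k$. By the choice of $M_0(\lambda)$,
$$\frac2{ML(s_k)}\leq\frac{cs_k}2\leq\frac{D_{k-1}}2.$$
All $D_k$ are nonnegative, so these terms total at most $D/2$. Adding the three contributions proves the lemma.
\end{proof}

\begin{theorem}\label{thm:sharp}
For $0<\lambda<1$ and $M\geq M_0(\lambda)$,
$$\frac{\lambda(1-\lambda)}{4M}\leq E_M\left[\sum_{k=1}^\infty(s_k-s_k^*)^2\right]\leq\frac{12}{\lambda(1-\lambda)^5M}.$$
\end{theorem}
\begin{proof}
Since $E_M[D]=E_M[R]<\infty$, Lemma \ref{lem:absorb} gives $E_M[D]\leq\frac{12}{(1-\lambda)M}$. The upper bound follows from Lemmas \ref{lem:residual} and \ref{lem:D}.

For the lower bound, apply (\ref{eq:balance}) with $k=1$ to the function $u\mapsto u-\lambda$. As $E_M[s_1]=\lambda$ and $E_M[s_2]\leq\lambda^2$,
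$$E_M\left[(J_1-J_0)x_1\right]=\frac{E_M[s_1-s_2]}M\geq\frac{\lambda(1-\lambda)}M.$$
Finally, $J_0=-x_1$ and $J_1=\lambda(s_1+\lambda)x_1-x_2$, so $(J_1-J_0)x_1\leq3x_1^2+|x_1x_2|\leq4\sum_kx_k^2$.
\end{proof}

\section{Conclusions}

This paper derived the mean-square bound of \cite{Ying} from the single stationary identity $E_M[D]=E_M[R]$. For every fixed $\lambda<1$, a harmonic sum gives the rate $O((\log M)/M)$, and a closer look at the same identity gives $\Theta(1/M)$. The infinite dimension causes no difficulty because one test function serves every queue length. The argument concerns only the stationary distribution, and it does not provide the transient and mixing estimates that come with the methods of \cite{Ying,LM06}.

\begin{thebibliography}{99}

\bibitem{Mit} M. Mitzenmacher, ``The power of two choices in randomized load balancing,'' Ph.D. dissertation, University of California, Berkeley, 1996.

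\bibitem{VDK} N. D. Vvedenskaya, R. L. Dobrushin, and F. I. Karpelevich, ``Queueing system with selection of the shortest of two queues: An asymptotic approach,'' \emph{Problems of Information Transmission}, vol. 32, no. 1, 1996.

\bibitem{Ying} L. Ying, ``On the rate of convergence of the power-of-two-choices to its mean-field limit,'' arXiv:1605.06581, 2016.

\bibitem{YingFinite} L. Ying, ``On the approximation error of mean-field models,'' in \emph{Proc. ACM SIGMETRICS}, 2016; journal version in \emph{Stochastic Systems}, vol. 8, no. 2, pp. 126--142, 2018.

\bibitem{Gast} N. Gast, ``Expected values estimated via mean-field approximation are $1/N$-accurate,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol. 1, no. 1, 2017.

\bibitem{GVH} N. Gast and B. Van Houdt, ``A refined mean field approximation,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol. 1, no. 2, 2017.

\bibitem{YingHeavy} L. Ying, ``Stein's method for mean field approximations in light and heavy traffic regimes,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol. 1, no. 1, 2017.

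\bibitem{HLY} Hairi, X. Liu, and L. Ying, ``Beyond scaling: Calculable error bounds of the power-of-two-choices mean-field model in heavy-traffic,'' arXiv:2012.06613, 2020.

\bibitem{YingHet} L. Ying, ``Steady-state approximation error of heterogeneous mean-field models,'' arXiv:2606.09022, 2026.

\bibitem{LM06} M. J. Luczak and C. McDiarmid, ``On the maximum queue length in the supermarket model,'' \emph{Ann. Probab.}, vol. 34, no. 2, pp. 493--527, 2006.

\bibitem{LM07} M. J. Luczak and C. McDiarmid, ``Asymptotic distributions and chaos for the supermarket model,'' \emph{Electron. J. Probab.}, vol. 12, pp. 75--99, 2007; arXiv:0712.2091.

\bibitem{ES} A. Eryilmaz and R. Srikant, ``Asymptotically tight steady-state queue length bounds implied by drift conditions,'' \emph{Queueing Systems}, vol. 72, pp. 311--359, 2012.

\bibitem{BCP} J. M. Ball, J. Carr, and O. Penrose, ``The Becker--D\"oring cluster equations: Basic properties and asymptotic behaviour of solutions,'' \emph{Comm. Math. Phys.}, vol. 104, pp. 657--692, 1986.

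\bibitem{Kuc} M. Kuczma, \emph{Functional Equations in a Single Variable}. Warsaw: PWN, 1968.

\end{thebibliography}
\end{document}
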